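\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Efix}{\cE_n^{\mathrm{fix}}}
\newcommand{\Eiid}{\cE_n^{\mathrm{iid}}}
\newcommand{\Eran}{\cE_n^{\mathrm{ran}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp limits for the noiseless $L^\infty$ learning of RKHS\\ under random design}
\author{Claude}
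\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a function in a reproducing kernel Hilbert space (RKHS) can be recovered in the $L^\infty$ norm from $n$ noiseless samples. Suppose the kernel has bounded eigenfunctions and eigenvalues $\mu_j\asymp j^{-1-\beta}$. Chen, Long and Wu showed that no fixed design improves on the rate $n^{-\beta/2}$, and that kernel ridge regression (KRR) with i.i.d.\ inputs attains it up to logarithms. We show that the minimax rate under random design can be polynomially faster, and we determine by how much:
\begin{itemize}
\item \textbf{General kernels:} The fastest possible rate with i.i.d.\ inputs is exactly $n^{-(\beta+1)/2}\sqrt{\log n}$. KRR does not improve on $n^{-\beta/2}$ under any design, so it can be suboptimal by a factor $\sqrt{n/\log n}$.
\item \textbf{Periodic kernels:} The minimax exponents with i.i.d.\ inputs fill the interval $[\beta/2,\min\{\beta,(\beta+1)/2\}]$. For $\beta<1$ the fastest rate is exactly $(\log n/n^2)^{\beta/2}$. Thus $n$ random samples can be worth $n^2/\log n$ optimally placed ones, and no more.
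\end{itemize}
All examples are explicit. The periodic ones differ from the Sobolev kernel, up to equivalence of norms, only in how the eigenvalues are assigned to the frequencies. We also give a dot-product kernel on $\{\pm1\}^d$ for which $O(d/\epsilon^2)$ i.i.d.\ samples give error $\epsilon$, while fixed designs and KRR need $\Omega(2^d)$ samples to reach a small constant error.
\end{abstract}

\section{Introduction}

This paper concerns the following minimax error:
\begin{equation}\label{eq:minimax}
\cE(k,\mathsf P)=\inf_T\sup_{\|f\|_{\cH_k}\le1}\EE_{(x_1,\dots,x_n)\sim\mathsf P}\big\|T(\{(x_i,f(x_i))\}_{i=1}^n)-f\big\|_\infty .
\end{equation}
Here $\cH_k$ is the RKHS of a kernel $k$ on a domain $\cX$, the infimum runs over all estimators, and the design $\mathsf P$ is a distribution on $\cX^n$. The labels are exact, as is typical of simulated data, and the error is measured at the worst input. Given an input distribution $\rho$, we distinguish the best \emph{fixed} design, the \emph{i.i.d.}\ design, and the best \emph{randomized} design:
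\[
\Efix(k)=\inf_{X\in\cX^n}\cE(k,\delta_X),\qquad
\Eiid(k)=\cE(k,\rho^{\otimes n}),\qquad
\Eran(k)=\inf_{\mathsf P}\cE(k,\mathsf P).
\]

Chen, Long and Wu \cite[Section 7]{CLW} analyzed this problem through a duality between estimation and approximation. In terms of the eigenvalues $\mu_j$ of $k$, they proved that
\begin{equation}\label{eq:fixed}
\Efix(k)\gtrsim\Big(\sum_{j>n}\mu_j\Big)^{1/2}.
\end{equation}
If $\mu_j\asymp j^{-1-\beta}$, the right-hand side has order $n^{-\beta/2}$. If the eigenfunctions are also uniformly bounded, they proved that ridgeless KRR with i.i.d.\ inputs has error $\tilde O(n^{-\beta/2})$. They concluded that KRR is minimax optimal up to logarithms.

These two bounds refer to different designs. The hard function behind \eqref{eq:fixed} is chosen after the inputs are known. In \eqref{eq:minimax}, which is also the definition of minimax error in \cite[Section 3]{CLW}, the target is chosen before the inputs are drawn. The comparison therefore settles the fixed-design problem but gives no lower bound on $\Eiid$. For Sobolev spaces the order of the two choices does not affect the rate \cite{Novak,Heinrich08,KNS}. We show that in general it does, and we find the largest possible effect.

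\subsection{Our contributions}

In Section~\ref{sec:designs}, we show that KRR has worst-case error $\Omega(n^{-\beta/2})$ under every design (Proposition~\ref{prop:krr}). We then give a short example on the hypercube in which another estimator is exponentially more efficient (Proposition~\ref{prop:cube}). In particular, a curse of dimensionality deduced from \eqref{eq:fixed} need not hold for i.i.d.\ inputs.

Our main results are two lower bounds that hold under random design, together with kernels that attain them. Table~\ref{tab} summarizes the rates.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove that $\Eran\gtrsim n^{-(\beta+1)/2}\sqrt{\log n}$ (Theorem~\ref{thm:universal}). For i.i.d.\ inputs and $\beta<1$, we prove the stronger bound $\Eiid\gtrsim(\log n/n^2)^{\beta/2}$ for a class of kernels that includes all periodic ones (Theorem~\ref{thm:birthday}).
\item In Section~\ref{sec:upper}, we construct periodic kernels that realize every admissible exponent (Theorem~\ref{thm:periodic}). They attain the first lower bound with a randomized design and the second with i.i.d.\ inputs. We also construct a non-periodic kernel that attains the first lower bound with i.i.d.\ inputs, for every $\beta>0$ (Theorem~\ref{thm:general}).
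\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
Design & All kernels & Periodic, $\beta<1$ & Periodic, $\beta\ge1$\\
\midrule
Fixed (known) & $n^{-\beta/2}$ & $n^{-\beta/2}$ & $n^{-\beta/2}$\\
I.i.d. & $n^{-(\beta+1)/2}\sqrt{\log n}$ & $(\log n/n^2)^{\beta/2}$ & $\tilde\Theta(n^{-(\beta+1)/2})$\\
Randomized & $n^{-(\beta+1)/2}\sqrt{\log n}$ & $n^{-(\beta+1)/2}\sqrt{\log n}$ & $n^{-(\beta+1)/2}\sqrt{\log n}$\\
\bottomrule
\end{tabular}
\caption{The fastest minimax rate among kernels with bounded eigenfunctions and $\mu_j\asymp j^{-1-\beta}$. For the entry marked $\tilde\Theta$, our bounds differ by a factor $\log n$. All other entries are sharp up to constants.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph*{Uniform recovery with fixed designs.}
Bounds in terms of eigenvalue tails appear in \cite{KWW,PU}, and the logarithmic losses for function values were removed in \cite{KPUU}. The recent works \cite{NPU,NU} compare function values with arbitrary linear measurements for every bounded kernel; see also the survey \cite{KU}. These guarantees hold for the whole unit ball on a single point set, so they are subject to \eqref{eq:fixed}.

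\paragraph*{Randomized approximation.}
Math\'e \cite{Mathe} showed that random \emph{linear measurements} improve the uniform approximation of Hilbert--Sobolev classes by nearly a factor $\sqrt n$. Kunsch \cite{Kunsch} showed that they can remove the curse of dimensionality. Their measurements are random combinations of many Fourier coefficients and are unavailable in supervised learning. With function values, randomization does not improve the uniform rate on Sobolev spaces \cite{Novak,Heinrich08}. General comparisons of randomized and deterministic algorithms are given in \cite{KNU,Krieg26}. Dong and Ma \cite{DM} obtain polynomial sample complexity in $L^\infty$ by making the \emph{target} random, whereas our targets are worst-case. We know of no earlier kernel with $\mu_j\asymp j^{-1-\beta}$ and bounded eigenfunctions for which function values were shown to give error $o(n^{-\beta/2})$.

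\paragraph*{Origins of the techniques.}
Theorem~\ref{thm:universal} is an application of the Gaussian-prior method of Heinrich \cite{Heinrich92}, and we include its short proof for completeness. Our estimators combine the $L^2$ estimator of Krieg \cite{Krieg19} with multilevel Monte Carlo in the sup norm, in the spirit of \cite{Heinrich98}. The sign patterns are classical: quadratic Boolean functions with flat spectrum \cite{Rothaus} and the Rudin--Shapiro sequence \cite{Rudin}. Close pairs of random inputs are known to improve variance estimation \cite{SGWH}. The new ingredients are the use of flat sign patterns to make point evaluation accessible to Monte Carlo, the resulting pair estimator, and the multiscale prior in Theorem~\ref{thm:birthday} that proves it optimal.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and assumptions. Section~\ref{sec:designs} treats KRR and the hypercube example. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds, whose complete proofs are in the appendix.

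\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations.}
The domain $\cX$ is a compact metric space, and $\rho$ is a probability measure with full support. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_\rho$, $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. An estimator is a measurable map from $(\cX\times\RR)^n$ to $C(\cX)$. Rates are asserted for all sufficiently large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the exponents $\alpha,\beta$ and on the constants in the assumptions below, but not on $n$ or the target. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log n$. Throughout,
\[
s=(\beta+1)/2 .
\]

\paragraph*{Kernel and RKHS.}
Kernels are continuous and have the expansion $k(x,x')=\sum_{j}\mu_je_j(x)e_j(x')$, where $\mu_1\ge\mu_2\ge\dots>0$ and the $e_j$ are real, continuous and orthonormal in $L^2(\rho)$. The functions $\sqrt{\mu_j}e_j$ form an orthonormal basis of $\cH_k$. We set
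\[
D_N(x,x')=\sum_{j\le N}e_j(x)e_j(x').
\]
The following assumption is the one under which KRR is analyzed in \cite{CLW}.

\begin{assumption}\label{as:kernel}
For some $\beta,M>0$, we have $\mu_j\asymp j^{-1-\beta}$ and $\sup_j\|e_j\|_\infty\le M$.
\end{assumption}

\paragraph*{Periodic kernels.}
On $\TT=\RR/\ZZ$, we take $\rho$ uniform and write $|x-x'|$ for the distance. Let $\chi_j(x)=e^{2\pi\ii jx}$, and let $c_j(f)$ be the Fourier coefficients of $f$. A periodic kernel has the form
\[
k(x,x')=\sum_{j\in\ZZ}\lambda_j\chi_j(x-x'),\qquad \lambda_j=\lambda_{-j}\ge0 .
\]
Its eigenvalues $\mu_j$ are the positive $\lambda_j$ in decreasing order. We do not require $\lambda_j$ to decrease with $|j|$. The Sobolev norms are $\|f\|_{H^t}^2=\sum_j(1+|j|)^{2t}|c_j(f)|^2$. By the Cauchy--Schwarz inequality, for $t>1/2$,
\begin{equation}\label{eq:tail}
\sum_{|j|\ge N}|c_j(f)|\lesssim N^{1/2-t}\|f\|_{H^t}.
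\end{equation}

\section{Fixed design versus random design}\label{sec:designs}

\subsection{KRR under an arbitrary design}

Given a kernel $k'$ and $\lambda\ge0$, let $\hat f_\lambda$ minimize
\[
\frac1n\sum_{i=1}^n(g(x_i)-f(x_i))^2+\lambda\|g\|_{\cH_{k'}}^2
\]
over $g\in\cH_{k'}$. For $\lambda=0$, take the minimizer of smallest norm.

\begin{proposition}\label{prop:krr}
Suppose $\sup_j\|e_j\|_\infty\le M$, and let $k'=\sum_j\nu_je_j\otimes e_j$ with any summable $\nu_j>0$. For every design, every choice $\lambda=\lambda(x_1,\dots,x_n)\ge0$, and every eigenvalue index $N>n$,
\[
\sup_{\|f\|_{\cH_k}\le1}\EE\|\hat f_\lambda-f\|_\infty\ge\frac{\sqrt{N\mu_N}}{M}\Big(1-\frac nN\Big).
\]
Under Assumption~\ref{as:kernel}, the choice $N=2n$ gives $\Omega(n^{-\beta/2})$.
\end{proposition}

\begin{proof}
Fix the inputs. On $\cH_{k'}$, the map $S:f\mapsto\hat f_\lambda$ is self-adjoint, has rank at most $n$, and satisfies $0\preceq S\preceq I$. Hence
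\[
\sum_{j\le N}\langle Se_j,e_j\rangle_\rho=\sum_{j\le N}\langle S\sqrt{\nu_j}e_j,\sqrt{\nu_j}e_j\rangle_{\cH_{k'}}\le\tr S\le n .
\]
Let $a=M^{-1}\sqrt{\mu_N/N}$ and $f_y=aD_N(\cdot,y)$. Then $\|f_y\|_{\cH_k}\le1$ for all $y$, and
\[
\int(f_y-Sf_y)(y)\dd\rho(y)=a\sum_{j\le N}\big(1-\langle Se_j,e_j\rangle_\rho\big)\ge a(N-n).
\]
The family $\{f_y\}$ does not depend on the inputs, so averaging over them proves the claim.
\end{proof}

The proposition covers $k'=k$ and the smoother powers of $k$ used in \cite{CLW}. Its proof locates the obstruction: the average of $S$ over the design still has trace at most $n$, so KRR is strongly biased on all but $O(n)$ eigenfunctions. A Monte Carlo estimator of rank $n$, in contrast, can be unbiased on a space of any dimension. The difficulty is to control its variance.

\subsection{An example on the hypercube}\label{sec:cube}

Let $\rho$ be uniform on $\{\pm1\}^d$ with $d\ge5$, and let $\chi_A(x)=\prod_{a\in A}x_a$. Define
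\[
\cS_d=\{A\subset\{1,\dots,d\}:A\ne\emptyset,\ |A|\equiv0\text{ or }1\ (\mathrm{mod}\ 4)\},\qquad V_d=\mathrm{span}\{\chi_A:A\in\cS_d\}.
\]
The number $\mathrm{Re}[(1-\ii)\ii^m]$ equals $1$ for $m\equiv0,1\pmod 4$ and $-1$ otherwise. Therefore
\[
W_d(x):=\mathrm{Re}\Big[(1-\ii)\prod_{a=1}^d(1+\ii x_a)\Big]
\]
has Walsh coefficients $1$ on $\cS_d\cup\{\emptyset\}$ and $-1$ elsewhere. Writing $\odot$ for the coordinatewise product, we obtain
\begin{equation}\label{eq:cube}
f(z)=\int f(x)W_d(z\odot x)\dd\rho(x)\quad\text{for all }f\in V_d,\qquad \|W_d\|_\infty^2\le2^{d+1}.
\end{equation}
Evaluating $W_d$ at $(1,\dots,1)$ also gives $|\cS_d|\ge2^{d-1}-2^{(d-1)/2}-1\ge2^{d-2}$.

\begin{proposition}\label{prop:cube}
The kernel $k_d=|\cS_d|^{-1}\sum_{A\in\cS_d}\chi_A\otimes\chi_A$ is a function of $x^\top x'$ and satisfies $k_d(x,x)=1$. With absolute constants,
\[
\Eiid(k_d)\lesssim\sqrt{d/n}\quad\text{for all }n,\qquad \Efix(k_d)\gtrsim1\quad\text{for all }n\le2^{d-3}.
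\]
For $n\le2^{d-3}$, KRR as in Proposition~\ref{prop:krr} has worst-case error at least $1/2$ under every design.
\end{proposition}

\begin{proof}
The first claim holds because $\cS_d$ is invariant under permutations. The lower bounds follow from \eqref{eq:fixed} and Proposition~\ref{prop:krr} with $N=|\cS_d|$. For the upper bound, let
\[
\hat f(z)=\frac1n\sum_{i=1}^nf(x_i)W_d(z\odot x_i).
\]
By \eqref{eq:cube}, each summand has mean $f$, and its squared sup norm has expectation at most $2^{d+1}\|f\|_\rho^2\le2^{d+1}/|\cS_d|\le8$. Apply Lemma~\ref{lem:mc} with $K=2^d$.
\end{proof}

The usual representer of point evaluation, $\sum_{A\in\cS_d}\chi_A$, has a peak of order $2^d$. In \eqref{eq:cube}, the frequencies absent from $V_d$ cancel this peak and leave a representer of size $2^{d/2}$. All our upper bounds use such flat representers.

\section{Lower bounds}\label{sec:lower}

We first bound the error of all randomized designs.

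\begin{theorem}[Arbitrary designs]\label{thm:universal}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, every kernel of rank at least $3n$ satisfies
\[
\Eran(k)\ge\tfrac17\sqrt{\mu_{3n}\log n}.
\]
Under Assumption~\ref{as:kernel}, it follows that $\Eiid(k)\ge\Eran(k)\gtrsim n^{-(\beta+1)/2}\sqrt{\log n}$.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. For i.i.d.\ inputs there is a second obstruction, provided the leading eigenfunctions are spread evenly over the domain.

\begin{assumption}\label{as:even}
For some $\kappa>0$, we have $D_N(x,x)\ge\kappa N$ for all $x\in\cX$ and all sufficiently large $N$.
\end{assumption}

Every periodic kernel of infinite rank satisfies Assumption~\ref{as:even}. Indeed, listing each cosine next to the sine of the same frequency gives $D_N(x,x)\ge N-1$.

\begin{theorem}[I.i.d.\ design]\label{thm:birthday}
Under Assumptions~\ref{as:kernel} and~\ref{as:even} with $\beta<1$,
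\[
\Eiid(k)\gtrsim\Big(\frac{\log n}{n^2}\Big)^{\beta/2}.
\]
\end{theorem}

In other words, \eqref{eq:fixed} remains true for these kernels under i.i.d.\ design once $n$ is replaced by $n^2/\log n$.

The proof, given in Appendix~\ref{app:birthday}, hides a peak behind a random element of the RKHS, which plays the role of label noise. On the sample, a Gaussian combination of the first $L$ eigenfunctions masks all but $O(n^2/L)$ directions. This is the number of collisions in the birthday problem with $L$ cells. We superpose such combinations over dyadic values of $L$, so that finer scales mask most of the directions left open by coarser ones. At $L\asymp n^2/\log n$, the remaining information is too small to locate the peak.

\section{Upper bounds}\label{sec:upper}

\subsection{Periodic kernels}

The Rudin--Shapiro signs are defined by $\varepsilon_0=1$, $\varepsilon_{2j}=\varepsilon_j$ and $\varepsilon_{2j+1}=(-1)^j\varepsilon_j$. We use only the following property \cite{Rudin}:
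\begin{equation}\label{eq:RS}
\Big\|\sum_{0\le j<N}\varepsilon_j\chi_j\Big\|_\infty\le5\sqrt N\qquad\text{for all }N\ge1 .
\end{equation}
For $\beta>0$ and $\alpha\ge\beta/2$, let $k_{\beta,\alpha}$ be the periodic kernel with
\begin{equation}\label{eq:kernel}
\lambda_j=\begin{cases}(1+|j|)^{-1-\beta}&\text{if }\varepsilon_{|j|}=1,\\ (1+|j|)^{-1-2\alpha}&\text{if }\varepsilon_{|j|}=-1.\end{cases}
\end{equation}
The choice $\alpha=\beta/2$ gives the Sobolev kernel studied in \cite{CLW}. Evaluating \eqref{eq:RS} at $0$ shows that each sign has density $1/2$. Hence the number of eigenvalues above $t^{-1-\beta}$ has order $t$, and Assumption~\ref{as:kernel} holds with the same $\beta$ for every $\alpha$. All these kernels have the same eigenfunctions and, up to constants, the same ordered eigenvalues.

Let
\[
\psi_n=\begin{cases}(\log n/n^2)^{\beta/2}&\text{if }\beta<1,\\ n^{-(\beta+1)/2}(\log n)^{3/2}&\text{if }\beta\ge1.\end{cases}
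\]

\begin{theorem}\label{thm:periodic}
Let $k=k_{\beta,\alpha}$ with $\beta>0$ and $\alpha\ge\beta/2$.
\begin{itemize}
\item \textnormal{(\textbf{Fixed design})} $\Efix(k)\asymp n^{-\beta/2}$.
\item \textnormal{(\textbf{I.i.d.\ design})} $\Eiid(k)\lesssim\psi_n+(\log n/n)^\alpha$, and
\[
\Eiid(k)=\tilde\Theta\big(n^{-\min\{\alpha,\ \beta,\ (\beta+1)/2\}}\big).
\]
If $\beta<1$ and $\alpha>\beta$, then $\Eiid(k)\asymp(\log n/n^2)^{\beta/2}$.
\item \textnormal{(\textbf{Randomized design})} $\Eran(k)\asymp n^{-\alpha}+n^{-(\beta+1)/2}\sqrt{\log n}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:periodic}. We note two consequences.
\begin{itemize}
\item Consider any periodic kernel satisfying Assumption~\ref{as:kernel} with $\Eiid(k)=n^{-\gamma+o(1)}$. The upper bound of \cite{CLW} and Section~\ref{sec:lower} give
\[
\beta/2\le\gamma\le\min\{\beta,(\beta+1)/2\}.
\]
By Theorem~\ref{thm:periodic}, every such $\gamma$ occurs. In the family \eqref{eq:kernel}, KRR has the optimal exponent only when $\alpha=\beta/2$.
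\item For $\beta<1$ and $\alpha\ge(\beta+1)/2$, a single kernel has three different exponents. They are $\beta/2$ for fixed designs, $\beta$ for i.i.d.\ inputs, and $(\beta+1)/2$ for randomized designs.
\end{itemize}

The main step is a statement about the whole Sobolev space. Define the isometry
\[
Uf=\sum_{j\in\ZZ}\varepsilon_{|j|}c_j(f)\chi_j .
\]
No design recovers every $f\in H^s$ faster than $n^{-\beta/2}$. However, samples of $f$ determine $Uf$ much more accurately.

\begin{proposition}\label{prop:U}
There is a linear estimator $\hat u$, based on the values of $f$ at $n$ i.i.d.\ uniform inputs, such that
\[
\sup_{\|f\|_{H^s}\le1}\EE\|\hat u-Uf\|_\infty\lesssim\psi_n .
\]
With a suitable randomized design, $\psi_n$ can be replaced by $n^{-s}\sqrt{\log n}$.
\end{proposition}

Theorem~\ref{thm:periodic} follows because $f-Uf\in H^{\alpha+1/2}$ for $f$ in the RKHS of $k_{\beta,\alpha}$.

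We describe the estimator here and analyze it in Appendix~\ref{app:U}. Let $r$ be the residual of an $L^2$ pilot estimator. For dyadic $Q\ge n$, the frequencies $Q\le|j|<2Q$ of $Uf$ are estimated from two independent samples by
\begin{equation}\label{eq:pair}
\hat u_Q(z)=\frac{Q}{n^2}\sum_{i,l=1}^n\mathbf 1\Big\{|x_i-x_l'|\le\frac1{2Q}\Big\}\big(r(x_i)-r(x_l')\big)\,w_Q(z-x_i),
\end{equation}
where $w_Q$ is a trigonometric polynomial with $\|w_Q\|_\infty\lesssim\sqrt Q$. Differences over close pairs suppress the lower frequencies, which would otherwise dominate the variance. There are about $n^2/Q$ such pairs, so the method reaches frequencies of order $n^2/\log n$. This is the threshold in Theorem~\ref{thm:birthday}.

\begin{remark}
For independent random signs, \eqref{eq:RS} holds almost surely with $O(\sqrt{N\log(2N)})$ on the right \cite{SZ}. Our upper bounds then lose at most a factor $\sqrt{\log n}$. The exponents in Theorem~\ref{thm:periodic} therefore hold for almost every choice of signs in \eqref{eq:kernel}.
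\end{remark}

\subsection{General kernels}

Without Assumption~\ref{as:even}, i.i.d.\ inputs can attain the bound of Theorem~\ref{thm:universal} for every $\beta$. Let $d_0=\lceil5/\min\{\beta,1\}\rceil$ and $N_\ell=2^{d_0\ell}$. Consider
\[
\cX=\prod_{\ell\ge1}\big(\{0,1\}\times\{\pm1\}^{d_0\ell}\big),\qquad x=(b_\ell,z_\ell)_{\ell\ge1},
\]
with the uniform product measure. This space is homeomorphic to the Cantor set in $[0,1]$. Define
\begin{equation}\label{eq:general}
k_\beta(x,x')=\sum_{\ell\ge1}2N_\ell^{-1-\beta}\,b_\ell b_\ell'\sum_{A\in\cS_{d_0\ell}}\chi_A(z_\ell)\chi_A(z'_\ell).
\end{equation}

\begin{theorem}\label{thm:general}
For every $\beta>0$, the kernel $k_\beta$ satisfies Assumption~\ref{as:kernel} with $M=\sqrt2$, and
\[
\Eiid(k_\beta)\asymp n^{-(\beta+1)/2}\sqrt{\log n}.
\]
The rate is attained by a linear estimator.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The RKHS is an additive model in which the bit $b_\ell$ switches the $\ell$-th component on or off. To estimate a small component, we use only the samples at which the larger unresolved components are switched off.

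\section{Conclusion}

For kernels with bounded eigenfunctions and polynomial eigenvalue decay, the spectrum determines the noiseless $L^\infty$ rate of fixed designs. Under random design it determines only a range of rates. We found the fastest rate in this range and the exact range of exponents for periodic kernels. KRR stays at the slow end.

Several questions remain. For periodic kernels with $\beta\ge1$ and i.i.d.\ inputs, our bounds on the fastest rate differ by a factor $\log n$. Proposition~\ref{prop:krr} does not cover kernels or regularization parameters selected using the labels. It would also be useful to have a complexity measure that gives $\Eiid(k)$ for each individual kernel, as the $I$-complexity of \cite{CLW} does for fixed designs.

\appendix

\section{Proofs in Section~\ref{sec:lower}}

Both proofs draw a random target $f$ independently of the inputs. If an estimator $\hat f$ satisfies
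\begin{equation}\label{eq:bayes}
\PP\big(\|f\|_{\cH_k}\le1,\ \|\hat f-f\|_\infty\ge\eta\big)\ge\tfrac12,
\end{equation}
then its worst-case expected error on the unit ball is at least $\eta/2$.

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Let $f=\tau\sum_{j\le3n}\xi_je_j$, where the $\xi_j$ are independent standard Gaussians and $\tau^2=\mu_{3n}/(12n)$. Then $\EE\|f\|_{\cH_k}^2\le1/4$, so $\PP(\|f\|_{\cH_k}>1)\le1/4$.

Fix the inputs $x_1,\dots,x_n$. We choose auxiliary points $x_{n+1},\dots,x_{2n}$ one at a time. The functions in $\mathrm{span}\{e_1,\dots,e_{3n}\}$ that vanish at $x_1,\dots,x_{i-1}$ form a space of dimension at least $n$. Let $(v_a)$ be an $L^2(\rho)$-orthonormal basis of this space. Given $f(x_1),\dots,f(x_{i-1})$, the value $f(x)$ is Gaussian with variance $\tau^2\sum_av_a(x)^2$. This variance does not depend on the observed values, and its $\rho$-average is at least $n\tau^2$. Choose $x_i$ at which it is at least $n\tau^2$.

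Let $\eta=\tau\sqrt{n\log n}$. The estimator $\hat f$ is determined by the first $n$ values. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Conditioning successively therefore gives
\[
\PP\big(|\hat f(x_i)-f(x_i)|<\eta\text{ for all }n<i\le2n\big)\le\PP\big(|\xi_1|<\sqrt{\log n}\big)^n .
\]
Since $\PP(|\xi_1|\ge\sqrt{\log n})\gtrsim(n\log n)^{-1/2}$, the right-hand side is at most $1/4$ for $n\ge n_0$. Averaging over the inputs proves \eqref{eq:bayes}. Finally, $\eta/2=\sqrt{\mu_{3n}\log n/48}$. \qed

\subsection{Proof of Theorem~\ref{thm:birthday}}\label{app:birthday}

Let $C_0\ge1$ be a constant to be chosen in Step 3. Set $L_\ell=2^\ell n$, and choose $J$ such that $N:=L_J$ satisfies
\[
C_0n^2/\log n\le N<2C_0n^2/\log n .
\]
For large $n$ we have $n\le N\le n^2$. The implicit constants in Steps 1 and 2 do not depend on $C_0$.

\paragraph*{Step 1: The prior.}
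Let $\tau_\ell^2=c_0L_\ell^{-1-\beta/2}N^{-\beta/2}$ with $c_0\in(0,1]$. Take independent standard Gaussians $\xi_{\ell,j}$ and an independent point $y\sim\rho$, and define
\[
g=\sum_{\ell=0}^J\frac{\tau_\ell}{\sqrt{L_\ell}}\sum_{j\le L_\ell}\xi_{\ell,j}e_j,\qquad
h_y=\frac{\tau_J}{\sqrt N}D_N(\cdot,y),\qquad f=g+h_y .
\]
Then
\[
\EE\|f\|_{\cH_k}^2\le\sum_{\ell=0}^J\frac{\tau_\ell^2}{\mu_{L_\ell}}+\frac{\tau_J^2}{\mu_N}\lesssim c_0\sum_{\ell=0}^J(L_\ell/N)^{\beta/2}\lesssim c_0 .
\]
Fix $c_0$ so that $\PP(\|f\|_{\cH_k}>1)\le1/8$. By Assumption~\ref{as:even},
\begin{equation}\label{eq:peak}
h_y(y)\ge\kappa\tau_J\sqrt N=\kappa\sqrt{c_0}\,N^{-\beta/2}=:4\eta .
\end{equation}
We also have
\begin{equation}\label{eq:small}
\EE g(y)^2+\EE\|f\|_\rho^2\lesssim\sum_{\ell=0}^J\tau_\ell^2\lesssim n^{-1-\beta},\qquad \eta^2\gtrsim n^{-2\beta}.
\end{equation}

\paragraph*{Step 2: The information about the peak.}
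Write $X=(x_1,\dots,x_n)$. Let $P_1$ and $P_0$ be the laws of $(y,X,f(X))$ and $(y,X,g(X))$, respectively. We claim that
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_1\|P_0)\lesssim n^2/N .
\end{equation}

Let $G_\ell=(D_{L_\ell}(x_i,x_{i'})/L_\ell)_{i,i'\le n}$. Given $X$, the vector $g(X)$ is centered Gaussian with covariance $\Sigma=\sum_\ell\tau_\ell^2G_\ell$. The vector $h_y(X)$ lies in the range of $G_J$, and hence in the range of $\Sigma$. Orthonormality gives
\[
\int h_y(X)h_y(X)^\top\dd\rho(y)=\tau_J^2G_J .
\]
Let $(u_a)$ be orthonormal eigenvectors of $\Sigma$ for its positive eigenvalues $\sigma_a$. The formula for the divergence of shifted Gaussians yields
\begin{equation}\label{eq:KL2}
\mathrm{KL}(P_1\|P_0)=\frac12\,\EE\sum_a\frac{\tau_J^2\,u_a^\top G_Ju_a}{\sigma_a}.
\end{equation}

The diagonal entries of $G_\ell$ lie in $[\kappa,M^2]$. Let $O_\ell$ be the off-diagonal part of $G_\ell$, and let $F_\ell$ be its squared Frobenius norm. Since the inputs are independent and $\iint D_L^2\dd\rho\dd\rho=L$,
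\begin{equation}\label{eq:frob}
\sum_a(u_a^\top O_\ell u_a)^2\le F_\ell,\qquad \EE F_\ell\le n^2/L_\ell .
\end{equation}
Put $t_\ell=\kappa\tau_\ell^2/2$, which decreases in $\ell$. If $\sigma_a<t_\ell$, then $\Sigma\succeq\tau_\ell^2G_\ell$ gives $u_a^\top G_\ell u_a<\kappa/2$, and so $u_a^\top O_\ell u_a<-\kappa/2$. By \eqref{eq:frob}, there are at most $4F_\ell/\kappa^2$ such indices.

Partition the indices into
\[
I_0=\{\sigma_a\ge t_0\},\qquad I_\ell=\{t_\ell\le\sigma_a<t_{\ell-1}\}\quad(1\le\ell\le J),\qquad I_*=\{\sigma_a<t_J\}.
\]
The preceding count and $|I_0|\le n=n^2/L_0$ give $\EE|I_\ell|\lesssim n^2/L_\ell$ and $\EE|I_*|\lesssim n^2/N$.

Each term of \eqref{eq:KL2} is at most $1$, because $\Sigma\succeq\tau_J^2G_J$. We use this bound on $I_*$. On $I_\ell$ we use $\sigma_a\ge t_\ell$ and
\[
u_a^\top G_Ju_a\le M^2+1+(u_a^\top O_Ju_a)^2 .
\]
Thus
\[
\mathrm{KL}(P_1\|P_0)\lesssim\EE|I_*|+\sum_{\ell=0}^J\frac{\tau_J^2}{\tau_\ell^2}\big(\EE|I_\ell|+\EE F_J\big)
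\lesssim\frac{n^2}N+\sum_{\ell=0}^J\Big(\frac{L_\ell}N\Big)^{1+\beta/2}\frac{n^2}{L_\ell}\lesssim\frac{n^2}N,
\]
which proves \eqref{eq:KL}.

\paragraph*{Step 3: An accurate estimator would locate the peak.}
Fix an estimator $\hat f$, and let $p=n^{-(1-\beta)/2}$. Define
\[
B=\{x:\hat f(x)\ge2\eta\},\qquad \mathcal G=\{y\in B,\ \rho(B)\le p\}.
\]
Under $P_0$, the point $y$ is independent of the data, so $P_0(\mathcal G)\le p$. The data-processing inequality and \eqref{eq:KL} give
\[
P_1(\mathcal G)\le\frac{\mathrm{KL}(P_1\|P_0)+\log2}{\log(1/p)}\lesssim\frac1{C_0}+\frac1{\log n}.
\]
Choose $C_0$ so that $P_1(\mathcal G)\le1/4$ for large $n$.

Since $\beta<1$, Markov's inequality and \eqref{eq:small} show that, with probability $1-o(1)$, both $|g(y)|\le\eta$ and $\|f\|_\rho^2\le p\eta^2$. Suppose that these hold and that $\|\hat f-f\|_\infty<\eta$. Then $y\in B$ by \eqref{eq:peak}. Moreover $B\subset\{f\ge\eta\}$, so $\rho(B)\le p$. Hence $\mathcal G$ occurs, and we conclude that
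\[
\PP(\|\hat f-f\|_\infty<\eta)\le\tfrac14+o(1).
\]
Together with Step 1, this proves \eqref{eq:bayes} with $\eta\asymp(\log n/n^2)^{\beta/2}$. \qed

\section{Proofs in Section~\ref{sec:upper}}

An estimator may discard samples, and all our rates change by a bounded factor when $n$ does. For the upper bounds, it therefore suffices to let $n$ run through a geometric sequence and to use $O(n)$ samples.

\subsection{Proof of Proposition~\ref{prop:U}}\label{app:U}

Let $n$ be a power of two, let $Q$ range over $n,2n,4n,\dots$, and suppose $\|f\|_{H^s}\le1$. Write $\Pi_n$ and $\Delta_Q$ for the Fourier projections onto $|j|<n$ and $Q\le|j|<2Q$.

Apply Lemma~\ref{lem:pilot} to the real trigonometric system, ordered by frequency, with $m=2n-1$. It gives a trigonometric polynomial $\tilde f$ of degree less than $n$ such that $r=f-\tilde f$ satisfies
\begin{equation}\label{eq:res}
\EE\|r\|_\rho^2\lesssim n^{-2s},\qquad c_j(r)=c_j(f)\quad\text{for }|j|\ge n .
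\end{equation}
All further inputs are independent of those used for $\tilde f$. We have
\[
Uf=U\tilde f+U\Pi_nr+\sum_QU\Delta_Qf .
\]
The first term is known, and we estimate the others separately.

\paragraph*{Step 1: Low frequencies.}
Let $w_0=\sum_{|j|<n}\varepsilon_{|j|}\chi_j$. Then $U\Pi_nr=r*w_0$, and $\|w_0\|_\infty\lesssim\sqrt n$ by \eqref{eq:RS}. Estimate $U\Pi_nr$ by $\frac1n\sum_ir(x_i)w_0(\cdot-x_i)$ with i.i.d.\ uniform $x_i$. By Lemma~\ref{lem:mc} and \eqref{eq:res}, the expected $L^\infty$ error is $O(n^{-s}\sqrt{\log n})$.

\paragraph*{Step 2: Flat polynomials.}
For a fixed $C^1$ function $\omega:[1,2]\to[1,\infty)$, define the real polynomial
\begin{equation}\label{eq:wQ}
w_Q=\sum_{Q\le|j|<2Q}\frac{\varepsilon_{|j|}}{\omega(|j|/Q)}\chi_j .
\end{equation}
By \eqref{eq:RS}, the sum of $\varepsilon_j\chi_j$ over any subinterval of $[Q,2Q)$ has sup norm at most $10\sqrt{2Q}$. Since $1/\omega$ has bounded variation, summation by parts gives $\|w_Q\|_\infty\lesssim\sqrt Q$.

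\paragraph*{Step 3: High frequencies with i.i.d.\ inputs.}
Take $\omega(u)=1-\sin(\pi u)/(\pi u)$ in \eqref{eq:wQ}, and define $\hat u_Q$ by \eqref{eq:pair}. Condition on $r$, and set
\[
R(x,x')=Q\,\mathbf 1\{|x-x'|\le1/(2Q)\}\,(r(x)-r(x')),\qquad
v_Q^2=Q\int_{|t|\le1/(2Q)}\|r(\cdot+t)-r\|_\rho^2\dd t .
\]
For $Q\le|j|<2Q$, the function $\int R(\cdot,x')\dd x'$ has Fourier coefficient $\omega(|j|/Q)c_j(r)$. Hence $\EE\hat u_Q=U\Delta_Qf$. Direct computation and Jensen's inequality give
\begin{equation}\label{eq:R}
\iint R^2=Qv_Q^2,\qquad \int\Big(\int|R(x,x')|\dd x'\Big)^2\dd x\le v_Q^2 .
\end{equation}
Since $|R|$ is symmetric, the second bound also holds with $x$ and $x'$ exchanged.

Let $F(x)=\frac1n\sum_lR(x,x_l')$, so that $\hat u_Q=\frac1n\sum_iF(x_i)w_Q(\cdot-x_i)$. By \eqref{eq:R}, $\EE\|F\|_\rho^2\le(1+Q/n)v_Q^2$. Applying Lemma~\ref{lem:mc} conditionally on $(x_l')$ gives
\[
\EE\|\hat u_Q-F*w_Q\|_\infty\lesssim\sqrt{\frac{Q\log Q}n}\sqrt{1+\frac Qn}\;v_Q .
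\]
Next, $F*w_Q$ is the average of the i.i.d.\ polynomials $R(\cdot,x_l')*w_Q$. Their sup norms are at most $\|w_Q\|_\infty\int|R(x,x'_l)|\dd x$. Lemma~\ref{lem:mc} and \eqref{eq:R} give
\[
\EE\|F*w_Q-U\Delta_Qf\|_\infty\lesssim\sqrt{\frac{Q\log Q}n}\;v_Q .
\]

We now average over $r$. Let $\theta=\min\{s,1\}$. For $|t|\le1/(2Q)$ we have $|\chi_j(t)-1|\lesssim(|j|/Q)^\theta$. Thus, by \eqref{eq:res},
\[
\EE v_Q^2\lesssim Q^{-2\theta}\Big(n^{2\theta}\,\EE\|r\|_\rho^2+\sum_{|j|\ge n}|j|^{2\theta}|c_j(f)|^2\Big)\lesssim(n/Q)^{2\theta}n^{-2s}.
\]
Since $Q\ge n$, the last three displays yield
\begin{equation}\label{eq:scale}
\EE\|\hat u_Q-U\Delta_Qf\|_\infty\lesssim n^{-s}(Q/n)^{1-\theta}\sqrt{\log Q}.
\end{equation}

Choose a power of two $N\asymp n^2/\log n$. Use $\hat u_Q$ for $Q<N$, with the same $2n$ inputs for all $Q$, and estimate the remaining terms by zero. By \eqref{eq:tail}, the omitted terms contribute $O(N^{-\beta/2})$.
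\begin{itemize}
\item If $\beta<1$, then $\theta=s<1$. The bounds \eqref{eq:scale} sum to $O(N^{1-s}n^{-1}\sqrt{\log n})=O(N^{-\beta/2})$.
\item If $\beta\ge1$, then $\theta=1$. There are $O(\log n)$ terms, each of size $O(n^{-s}\sqrt{\log n})$. Also $N^{-\beta/2}\lesssim n^{-s}\sqrt{\log n}$.
\end{itemize}
In both cases the total error, including that of Step 1, is $O(\psi_n)$.

\paragraph*{Step 4: High frequencies with a randomized design.}
Fix an integer $q\ge s/2$, and let
\[
\delta_Qf(x)=2f(x)-f\big(x+\tfrac1{4Q}\big)-f\big(x-\tfrac1{4Q}\big).
\]
The operator $\delta_Q^q$ has Fourier multiplier $\omega(|j|/Q)$, where $\omega(u)=(2\sin(\pi u/4))^{2q}$. We have $\omega\ge1$ on $[1,2]$, and $\omega(u)\lesssim u^s$ for $u\ge0$. With this $\omega$ in \eqref{eq:wQ},
\[
U\Delta_Qf=(\delta_Q^qf)*w_Q,\qquad \|\delta_Q^qf\|_\rho\lesssim Q^{-s}.
\]
Let $n_Q=n(n/Q)^{\beta/2}$. If $n_Q\ge1$, estimate this convolution by an average over $\lfloor n_Q\rfloor$ i.i.d.\ uniform points. Each value of $\delta_Q^qf$ requires $2q+1$ values of $f$, so all scales together require $O(n)$ samples. If $n_Q<1$, estimate it by zero.

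Lemma~\ref{lem:mc} in the first case and \eqref{eq:tail} in the second bound the expected error at scale $Q$ by a constant times
\[
Q^{-\beta/2}\sqrt{\frac{\log Q}{n_Q}}=n^{-s}(n/Q)^{\beta/4}\sqrt{\log Q}.
\]
The sum over $Q$ is $O(n^{-s}\sqrt{\log n})$. Together with Step 1, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}

\paragraph*{Upper bounds.}
Let $\|f\|_{\cH_k}\le1$ and $g=f-Uf$. The coefficient $c_j(g)$ equals $2c_j(f)$ if $\varepsilon_{|j|}=-1$, and it vanishes otherwise. By \eqref{eq:kernel},
\[
\|f\|_{H^s}\le1,\qquad \|g\|_{H^{\alpha+1/2}}\le2 .
\]
Let $\hat u$ be the estimator of Proposition~\ref{prop:U}. Take $n$ further inputs $z_i$, and set
\[
h=\max_{x\in\TT}\min_i|x-z_i|,\qquad m=\lfloor1/(4\pi h)\rfloor .
\]
Let $\hat g$ minimize $\max_i|f(z_i)-\hat u(z_i)-\hat g(z_i)|$ over real trigonometric polynomials of degree at most $m$, with ties broken by the smallest $L^2$ norm. The estimator is $\hat f=\hat u+\hat g$.

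Let $g_m$ be the Fourier partial sum of $g$ of degree $m$, and put
\[
\zeta=\|\hat u-Uf\|_\infty+\|g-g_m\|_\infty .
\]
Then $\|f-\hat u-g_m\|_\infty\le\zeta$, so minimality gives $\max_i|\hat g(z_i)-g_m(z_i)|\le2\zeta$. By Lemma~\ref{lem:bern}, $\|\hat g-g_m\|_\infty\le4\zeta$. Using \eqref{eq:tail}, we obtain
\[
\|\hat f-f\|_\infty\le5\zeta\lesssim\|\hat u-Uf\|_\infty+h^\alpha .
\]

For the randomized design, take the $z_i$ equally spaced, so that $h\le1/n$. For i.i.d.\ inputs, dividing $\TT$ into $K$ equal arcs gives $\PP(h>1/K)\le Ke^{-n/K}$. The choice $K=\lfloor n/((\alpha+1)\log n)\rfloor$ then gives $\EE h^\alpha\lesssim(\log n/n)^\alpha$. Both upper bounds now follow from Proposition~\ref{prop:U}. For a fixed design, the same argument with equally spaced inputs, $\hat u=0$ and $g=f\in H^s$ gives $O(n^{-\beta/2})$.

\paragraph*{Lower bounds.}
In view of \eqref{eq:fixed} and Theorems~\ref{thm:universal} and~\ref{thm:birthday}, it remains to prove $\Eran(k)\gtrsim n^{-\alpha}$. We use the classical bump argument.

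Take a smooth function $\varphi$ supported in $(0,1)$ with $\|\varphi\|_\infty=1$. The functions $\varphi_i(x)=\varphi(2nx-i)$, for $0\le i<2n$, have disjoint supports in $\TT$. They satisfy
\[
\|\varphi_i\|_{\cH_k}\le\|\varphi_i\|_{H^{\alpha+1/2}}\le Cn^\alpha .
\]
Any $n$ inputs miss at least half of the supports. Hence, for every design, some $\varphi_i$ vanishes on all inputs with probability at least $1/2$. On this event the two targets $\pm C^{-1}n^{-\alpha}\varphi_i$ give the same data. One of them therefore has expected error at least $n^{-\alpha}/(2C)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The functions $\sqrt2\,b_\ell\chi_A(z_\ell)$, for $\ell\ge1$ and $A\in\cS_{d_0\ell}$, are continuous and bounded by $\sqrt2$. They are orthonormal because each $A$ is nonempty. The $\ell$-th block contains between $N_\ell/4$ and $N_\ell$ of them, all with eigenvalue $N_\ell^{-1-\beta}$. Thus \eqref{eq:general} converges uniformly and Assumption~\ref{as:kernel} holds. The lower bound is Theorem~\ref{thm:universal}. For the upper bound, let $n=N_L$ and $\|f\|_{\cH_k}\le1$.

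\paragraph*{Step 1: The pilot.}
Apply Lemma~\ref{lem:pilot}, with $m\asymp n$ equal to the number of eigenfunctions in the first $L$ blocks. The residual has the form
\[
r(x)=f(x)-\tilde f(x)=\sum_{\ell\ge1}b_\ell\,r_\ell(z_\ell),\qquad r_\ell\in V_{d_0\ell}.
\]
Write $\|\cdot\|_2$ for the $L^2$ norm on the corresponding hypercube. The coefficient bound of the lemma and the constraint on $f$ give
\begin{equation}\label{eq:blocks}
\EE\|r_\ell\|_2^2\lesssim n^{-2s}\frac{N_\ell}n\quad(\ell\le L),\qquad \|r_\ell\|_2^2\lesssim N_\ell^{-2s}\quad(\ell>L).
\end{equation}

\paragraph*{Step 2: One block.}
Given a finite set $I$ of blocks with $\ell\notin I$, define
\[
a(x)=2^{|I|+1}\,b_\ell\prod_{i\in I}(1-b_i),\qquad g_x(z)=a(x)\,r(x)\,W_{d_0\ell}(z\odot z_\ell).
\]
Condition on $r$, and let $x\sim\rho$. Then $\EE a=1$ and $\EE a^2=2^{|I|+1}$. The variables $r_i(z_i)$ are centered, mutually independent, and independent of all the bits $b_i$. Together with \eqref{eq:cube}, this gives
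\[
\EE g_x=r_\ell,\qquad \EE\|g_x\|_\infty^2\le2N_\ell\,2^{|I|+1}\sum_{i\notin I}\|r_i\|_2^2 .
\]
Let $\hat r_\ell$ be the average of $g_x$ over $n$ fresh inputs, shared by all blocks. By Lemma~\ref{lem:mc} and Jensen's inequality,
\begin{equation}\label{eq:oneblock}
\big(\EE\|\hat r_\ell-r_\ell\|_\infty\big)^2\lesssim\frac{N_\ell\log N_\ell}n\,2^{|I|}\sum_{i\notin I}\EE\|r_i\|_2^2 .
\end{equation}

\paragraph*{Step 3: Summing over blocks.}
For $\ell\le L$, take $I=\emptyset$. By \eqref{eq:blocks} and \eqref{eq:oneblock}, the expected error is $O(n^{-s}\sqrt{(N_\ell/n)\log n})$. These errors sum to $O(n^{-s}\sqrt{\log n})$.

For $\ell=L+t$ with $t\ge1$, take $I=\{i\ge1:L-2t<i<L+t\}$. Then $|I|\le3t$ and $N_\ell/n=2^{d_0t}$. By \eqref{eq:blocks} and the choice of $d_0$,
\[
\sum_{i\notin I}\EE\|r_i\|_2^2\lesssim n^{-2s}\big(2^{-2d_0t}+2^{-(1+\beta)d_0t}\big)\lesssim n^{-2s}\,2^{-d_0t}\,2^{-5t}.
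\]
Hence \eqref{eq:oneblock} gives
\[
\EE\|\hat r_\ell-r_\ell\|_\infty\lesssim n^{-s}\,2^{-t}\sqrt{\log n+t}.
\]
These errors also sum to $O(n^{-s}\sqrt{\log n})$.

Finally, choose $L'\ge L$ with $N_{L'}^{-\beta/2}\le n^{-s}$, and set
\[
\hat f(x)=\tilde f(x)+\sum_{\ell\le L'}b_\ell\,\hat r_\ell(z_\ell).
\]
The omitted blocks contribute at most $\sum_{\ell>L'}\sqrt{N_\ell}\|r_\ell\|_2\lesssim n^{-s}$. Every step is linear in the labels. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:bern}
Suppose every point of $\TT$ is within distance $h$ of a finite set $Z$, and $4\pi mh\le1$. Then every trigonometric polynomial $g$ of degree at most $m$ satisfies $\|g\|_\infty\le2\max_Z|g|$.
\end{lemma}

\begin{proof}
Bernstein's inequality $\|g'\|_\infty\le2\pi m\|g\|_\infty$ gives $\|g\|_\infty\le\max_Z|g|+2\pi mh\|g\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:mc}
Let $V$ be a linear space of real functions, and let $Z$ be a set of $K$ points such that $\|g\|_\infty\le2\max_Z|g|$ on $V$. For i.i.d.\ random elements $g_1,\dots,g_n$ of $V$ with finite second moment,
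\[
\EE\Big\|\frac1n\sum_{i=1}^ng_i-\EE g_1\Big\|_\infty\le4\sqrt{\frac{2\log(2K)}n}\,\big(\EE\|g_1\|_\infty^2\big)^{1/2}.
\]
For trigonometric polynomials of degree at most $m$, where $m\ge1$, one can take $K=7m$.
\end{lemma}

\begin{proof}
Restricting to $Z$ and symmetrizing each cost a factor $2$. For independent Rademacher signs $\sigma_i$, the sub-Gaussian maximal inequality gives
\[
\EE_\sigma\max_{z\in Z}\Big|\sum_i\sigma_ig_i(z)\Big|\le\Big(2\log(2K)\sum_i\|g_i\|_\infty^2\Big)^{1/2}.
\]
Jensen's inequality proves the bound. The last claim is Lemma~\ref{lem:bern} for equally spaced points.
\end{proof}

The last lemma is the iteration of \cite{Krieg19}, specialized to bounded systems and with a bound for each coefficient.

\begin{lemma}\label{lem:pilot}
Let $(e_j)$ be orthonormal in $L^2(\rho)$ with $\|e_j\|_\infty\le M$, and let $C_1=\lceil2\cdot4^sM^2\rceil$. For each $m\ge1$, there is a linear estimator $\tilde f_m\in\mathrm{span}\{e_1,\dots,e_m\}$ that uses at most $2C_1m$ i.i.d.\ samples and has the following property. If $f=\sum_ja_je_j$ with $\sum_jj^{2s}a_j^2\le1$, then
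\[
\EE\|f-\tilde f_m\|_\rho^2\le2(m+1)^{-2s},\qquad \EE\langle f-\tilde f_m,e_j\rangle_\rho^2\le\frac{(m+1)^{-2s}}m\quad\text{for }j\le m .
\]
\end{lemma}

\begin{proof}
Set $\tilde f_0=0$, which satisfies the first bound with $m=0$. For $m\ge1$, let $r=f-\tilde f_{\lfloor m/2\rfloor}$. Draw $C_1m$ fresh inputs, and define
\[
\tilde f_m=\tilde f_{\lfloor m/2\rfloor}+\sum_{j\le m}\Big(\frac1{C_1m}\sum_{i=1}^{C_1m}r(x_i)e_j(x_i)\Big)e_j .
\]
By induction, at most $2C_1m$ samples are used in total, and $\EE\|r\|_\rho^2\le2\cdot4^s(m+1)^{-2s}$. Given $r$, each average in parentheses is unbiased for $\langle r,e_j\rangle_\rho$ and has variance at most $M^2\|r\|_\rho^2/(C_1m)$. This proves the second bound. Summing it over $j\le m$ and adding $\sum_{j>m}a_j^2\le(m+1)^{-2s}$ proves the first.
\end{proof}

\end{document}
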